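# NAG-GS: A SHORT CONVERGENCE PROOF BY COMPLETING THE SQUARE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

NAG-GS is a stochastic optimizer obtained from a semi-implicit discretization of an accelerated gradient flow. Leplat et al. showed that it converges on strongly convex quadratics for all step sizes up to an explicit threshold. Their first proof studies closed-form eigenvalues, and a later one applies the Jury test to each mode. We give a proof that computes no eigenvalue of the iteration matrix and uses no stability criterion. The threshold says exactly that a certain symmetric matrix has norm at most one, and completing a square then gives an energy that contracts at every step. This proves the theorem in every dimension and on the whole step size interval, with an explicit error bound at each iteration. The same energy covers the noisy method with an updated scaling factor.

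## 1 INTRODUCTION

Momentum methods are usually analyzed on quadratics by locating the roots of a characteristic polynomial. The main theorem of Leplat et al. (2022, Theorem 1) is obtained in this way, through explicit roots, their derivatives with respect to the step size, and a reduction to dimension two. A revised version of that work (Leplat et al., rev.) has the shortest earlier proof known to us, which rests on the Jury test. This paper shows that the roots are not needed.

**Main contributions:**

- We prove the theorem from a single line of algebra, inequality (10). The only fact needed to bound the iterates, besides the Cauchy–Schwarz and triangle inequalities, is that a symmetric matrix $C$ with $-I\preceq C\preceq I$ has norm at most one.
- We obtain from the same line a non-asymptotic bound, which is attained at every iteration in the optimally tuned case.
- We extend the argument to the updated scaling factor, with noise.

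**Organization:**

- Section 1.1 fixes the notation.
- Section 2 recalls the method and states the results. The complete proof of the main theorem is in Appendices A.1.1 and A.1.2.
- Section 3 works out two examples, and Section 4 compares the proof with earlier ones.

### 1.1 Preliminaries

The objective is $f(x)=\frac12x^\top Ax$ on $\mathbb R^n$, $n\ge1$, where $A$ is symmetric with smallest eigenvalue $\mu>0$ and largest eigenvalue $L$. Its minimizer is $0$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\rho(\cdot)$ for the spectral radius. For $\gamma>0$, the step size threshold is

$$
\alpha_c(\gamma)=\frac{\mu+\gamma+\sqrt{(\mu-\gamma)^2+4\gamma L}}{L-\mu},\tag{1}
$$

with $\alpha_c(\gamma)=+\infty$ when $L=\mu$.

## 2 MODEL AND THEORY

### 2.1 The accelerated stochastic flow

The continuous model is the flow of Luo & Chen (2021) with Brownian noise of constant volatility $\sigma\ge0$:

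$$
dx=(v-x)\,dt,\qquad dv=\Big(\frac\mu\gamma(x-v)-\frac1\gamma Ax\Big)dt+\sigma\,dW.\tag{2}
$$

The parameter $\gamma$ is called the scaling factor.

### 2.2 Discretization

The Gauss–Seidel scheme with step size $\alpha>0$ treats $v$ explicitly in the first equation of (2), and all other drift terms implicitly. Put

$$
p=\frac1{1+\alpha},\qquad q=\frac{\gamma}{\gamma+\alpha\mu},\qquad B=\frac1\mu A-I.
$$

Solving for the new iterates gives NAG-GS: for $k\ge1$,

$$
\begin{aligned}
x_k&=p\,x_{k-1}+(1-p)\,v_{k-1},\\
v_k&=q\,v_{k-1}-(1-q)\,Bx_k+q\sigma\sqrt\alpha\,\eta_k,
\end{aligned}\tag{3}
$$

where the $\eta_k\sim\mathcal N(0,I)$ are independent. These are the state updates of Algorithm 1 of Leplat et al. (2022), whose weights are $a=1-p$ and $b=1-q$. That algorithm starts from $v_0=x_0$, but we allow any initial state. With $y_k=(x_k,v_k)$, system (3) takes the form

$$
y_k=Ey_{k-1}+\xi_k,\qquad \xi_k\sim\mathcal N(0,Q),\qquad Q=\operatorname{diag}(0,\alpha\sigma^2q^2I),\tag{4}
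$$

which defines the iteration matrix $E$.

As in the analysis of Leplat et al. (2022), the method is called *convergent* if $\rho(E)<1$ and, from every initial state,

$$
\mathbb E\,y_k\to0,\qquad \operatorname{Cov}(y_k)\to\Sigma,\qquad\text{where }\ \Sigma=E\Sigma E^\top+Q.
$$

The Gaussian vector $y_k$ then converges in law to $\mathcal N(0,\Sigma)$, and $y_k\to0$ if $\sigma=0$. For $\sigma>0$ a residual spread is unavoidable, since $\operatorname{Cov}(y_k)\succeq Q$ for $k\ge1$.

### 2.3 Convergence analysis of the quadratic case

The first assertion below is the main theorem of Leplat et al. (2022), stated there for $n>2$.

**Theorem 1.** *Let $\gamma\ge\mu$ and $0<\alpha\le\alpha_c(\gamma)$. Then NAG-GS is convergent in every dimension. Moreover, $\rho(E)\le q$, and if $v_0=x_0$, then*

$$
\|\mathbb E\,x_{k+1}\|\le\big(1+(1+p)k\big)\,q^k\,\|x_0\|\qquad(k\ge0).\tag{5}
$$

**Remark 1.** In fact $\rho(E)=q$ on this interval. If $L>\mu$, then $\alpha_c(\gamma)$ is the unique minimizer of $\rho(E)$ over all $\alpha>0$. This recovers Remark 2 of Leplat et al. (2022).

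The original analysis keeps $\gamma$ fixed, whereas the algorithm also updates it. Step $k$ of (3) then uses

$$
\gamma_k=p\,\gamma_{k-1}+(1-p)\,\mu\tag{6}
$$

in place of $\gamma$. If $\gamma_0\ge\mu$, this sequence is nonincreasing and tends to $\mu$. The next statement covers this reading of the theorem.

**Theorem 2.** *Let $\gamma_k$ follow (6) with $\gamma_0\ge\mu$, and let $0<\alpha\le\alpha_c(\gamma_k)$ for all $k\ge0$. Then $\mathbb E\,y_k\to0$, and $\operatorname{Cov}(y_k)$ tends to the stationary covariance of the method with $\gamma=\mu$. If $v_0=x_0$, then*

$$
\|\mathbb E\,x_{k+1}\|\le(\gamma_0/\mu)^{3/2}\big(1+(1+p)k\big)\,p^k\,\|x_0\|\qquad(k\ge0).
$$

**Remark 2.** Since $\alpha_c$ is continuous and nondecreasing in $\gamma$, the step size condition of Theorem 2 is equivalent to $\alpha\le\alpha_c(\mu)$. Imposing it on $\gamma_0$ alone is not enough, as Section 3.2 shows.

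The proofs are arranged as follows:

- Appendix A.1.1 bounds the noiseless iterates. The hypothesis on $\alpha$ becomes $\|C\|\le1$ for a symmetric matrix $C$, and the hypothesis on $\gamma$ becomes $p\le q$.
- Appendix A.1.2 adds the noise and finishes the proof of Theorem 1.
- Appendix A.1.3 proves Theorem 2, and Appendix A.2 proves Remark 1. Neither is needed for Theorem 1.

## 3 EXAMPLES

Both examples are exact computations with $\sigma=0$. They start from $x_0=v_0=e$, a unit vector with $Ae=Le$, so that $x_1=e$. They use the two-step recurrence (8) of Appendix A.1.1.

### 3.1 The bound is attained

Let $\gamma=\mu<L$ and $\alpha=\alpha_c(\mu)$. Then $p=q=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}$, and the recurrence is $x_{k+1}=-2px_k-p^2x_{k-1}$. Its solution is

$$
x_{k+1}=(-p)^k\big(1+(1+p)k\big)\,e,
$$

so (5) is an equality for every $k$. This is the trajectory behind the peak effect of the heavy ball method (Danilova et al., 2018).

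### 3.2 The initial scaling factor does not ensure stability

Let $\mu=1$, $L=57$, $\gamma_0=9$ and $\alpha=\alpha_c(9)=1$, and update $\gamma_k$ by (6). For $k\ge1$ we have $\gamma_k\le5$, so $q_k:=\gamma_k/(\gamma_k+1)\le5/6$. The recurrence is

$$
x_{k+1}=\big(29q_k-\tfrac{55}2\big)x_k-\tfrac12q_k\,x_{k-1}.
$$

Hence $\|x_{k+1}\|\ge3\|x_k\|-\|x_{k-1}\|$. By induction $\|x_{k+1}\|\ge2\|x_k\|$ for $k\ge1$, and the method diverges.

## 4 RELATED WORKS

The deterministic scheme is due to Luo & Chen (2021), who proved stability for $\gamma=\mu$ and $\alpha\le2\sqrt{\mu/L}$. The threshold (1) is due to Leplat et al. (2022). Their revised version (Leplat et al., rev., Theorems 3.1, 3.2 and 3.5) gives the exact stability interval, the value $\rho(E)=q$, the optimality of $\alpha_c$, and noiseless convergence with updated $\gamma_k$. It also eliminates $v$ to write NAG-GS as a heavy ball method (Polyak, 1964), as we do in (8).

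The revised proof is short because it calls on general stability theorems. Table 1 shows what takes their place here. The Jury test has the advantage of also giving a necessary condition for stability, which is not part of Theorem 1.

Table 1: Ingredients of the two short proofs.

| Task | Leplat et al. (rev.) | This paper |
|---|---|---|
| Set-up | Split into $2\times2$ blocks, compute traces and determinants | Eliminate $v$ |
| Stability | Jury test | Inequality (10) |
| Rate $q$ | A second, rescaled Jury test | Already in (10) |
| Decay of the iterates | The theorem that $\rho(E)<1$ implies decay of $E^k$ | Triangle inequality, with explicit constants |
| Updated $\gamma_k$ | Perturbation in an adapted norm | The energy is monotone in $\gamma$ |

Energy arguments for two-step recurrences are classical. Quadratic energies with a cross term underlie the stability theory of three-level difference schemes (Samarskii, 2001). After rescaling, our step (9) is an over-relaxed minimization of the energy in one of its two arguments. This view comes from the link between two-step methods and successive over-relaxation (Golub & Varga, 1961), and from the energy proof of convergence for the latter (Ostrowski, 1954). Non-asymptotic heavy ball bounds in the regime of complex roots appear in Wang et al. (2021).

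Orvieto (2023; 2026) constructs Lyapunov functions for the heavy ball method on quadratics. In the strongly convex case, his function decreases at each step by the momentum coefficient, which here is $pq$. For $\gamma=\mu$, inequality (10) is an identity of this known kind. For $\gamma>\mu$, no positive definite quadratic form can decrease that fast, because $\rho(E)^2=q^2>pq$. What we add is the unequal splitting (9) of the momentum into $p$ and $q$. It treats all $\gamma\ge\mu$ at once, and its energy is nonnegative exactly up to the threshold (1).

## 5 CONCLUSION AND FURTHER WORKS

The two hypotheses of the NAG-GS convergence theorem amount to $\|C\|\le1$ and $p\le q$, and these are what is needed to compare two completions of one square. The comparison gives stability, the rate and a finite-time bound together. It relies on a constant Hessian and a constant step size. Finding the step size schedules for which it still holds is a natural next question.

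## A PROOFS AND ADDITIONAL REMARKS

### A.1 Convergence analysis: details

#### A.1.1 Energy analysis

*Proof of Theorem 1.* First let $\sigma=0$, with $y_0$ arbitrary.

**The hypotheses.** Since $\gamma\ge\mu$, we have $0<p\le q<1$. Set $d=2\gamma+\alpha(\gamma+\mu)$ and define the symmetric matrix

$$
C=I-\frac{(1-p)(1-q)}{p+q}\,B=I-\frac{\alpha^2}{d}\,(A-\mu I).\tag{7}
$$

For $L>\mu$, the number $\alpha_c(\gamma)$ is the only positive root of $(L-\mu)t^2-2(\gamma+\mu)t-4\gamma$. So $\alpha\le\alpha_c(\gamma)$ means $\alpha^2(L-\mu)\le2d$, which also holds for $L=\mu$. This says that $-I\preceq C\preceq I$, that is, $\|C\|\le1$.

**The recurrence.** The first line of (3) gives $(1-p)v_k=x_{k+1}-px_k$. Multiplying the second line by $1-p$ therefore gives, for $k\ge1$,

$$
x_{k+1}-px_k=q(x_k-px_{k-1})-(1-p)(1-q)Bx_k.\tag{8}
$$

Since $(1-p)(1-q)B=(p+q)(I-C)$, this is

$$
x_{k+1}-pCx_k=q\,(Cx_k-px_{k-1}).\tag{9}
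$$

**The square.** Define

$$
V_k=\|x_{k+1}\|^2-2p\langle x_{k+1},Cx_k\rangle+p^2\|x_k\|^2,\qquad \delta_k=\|x_k\|^2-\|Cx_k\|^2\ge0.
$$

Complete the square in $x_{k+1}$ for $V_k$, and in $x_{k-1}$ for $V_{k-1}$. By (9) and $p\le q$,

$$
\boxed{\,V_k=\|x_{k+1}-pCx_k\|^2+p^2\delta_k\ \le\ q^2\big(\|Cx_k-px_{k-1}\|^2+\delta_k\big)=q^2V_{k-1}.\,}\tag{10}
$$

**The bound.** Let $R=\|x_1\|+p\|x_0\|$, so that $V_0\le R^2$. By the triangle inequality and (10),

$$
\|x_{k+1}\|\le p\|x_k\|+\sqrt{V_k}\le q\|x_k\|+q^kR.
$$

Dividing by $q^k$ and summing yields

$$
\|x_{k+1}\|\le q^k\big(\|x_1\|+kR\big).\tag{11}
$$

Since $v_k=(x_{k+1}-px_k)/(1-p)$ and $y_0$ is arbitrary, there is a constant $K$ such that

$$
\|E^k\|\le K(k+1)\,q^k\qquad(k\ge0).\tag{12}
$$

As $\rho(E)^k\le\|E^k\|$ for all $k$, it follows that $\rho(E)\le q<1$.

#### A.1.2 Covariance analysis

Now let $\sigma\ge0$. By (4), $y_k=E^ky_0+\sum_{j=0}^{k-1}E^j\xi_{k-j}$. The noise terms are centered and independent, so

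$$
\mathbb E\,y_k=E^ky_0,\qquad \operatorname{Cov}(y_k)=\sum_{j=0}^{k-1}E^jQ(E^j)^\top.
$$

By (12), the mean tends to $0$ and the series converges absolutely. Splitting off its first term shows that its sum satisfies $\Sigma=Q+E\Sigma E^\top$. Finally, the mean follows the noiseless iteration, and $v_0=x_0$ gives $x_1=x_0$. Hence (11) gives (5). □

#### A.1.3 Extension to the updated scaling factor

*Proof of Theorem 2.* Write $q_k,d_k,C_k,E_k,Q_k$ for the quantities above at $\gamma=\gamma_k$, and use $C_k$ in the definitions of $V_k$ and $\delta_k$. The hypotheses give $p\le q_k$ and $\|C_k\|\le1$.

First let $\sigma=0$. Identities (8) and (9) involve only the $k$-th update of $v$, so they hold with $q_k$ and $C_k$. With $N_k(u,w)=\|u\|^2-2\langle u,C_kw\rangle+\|w\|^2$, the computation (10) becomes

$$
V_k=N_k(x_{k+1},px_k)\le q_k^2\,N_k(x_k,px_{k-1}).
$$

By (7),

$$
d_kN_k(u,w)=d_k\|u-w\|^2+2\alpha^2\langle u,(A-\mu I)w\rangle,
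$$

which is nonincreasing in $k$ because $d_k$ is. Therefore $d_kV_k\le q_k^2\,d_{k-1}V_{k-1}$.

We have $2(1+\alpha)\mu\le d_k\le d_0\le2(1+\alpha)\gamma_0$. Also, (6) gives $q_k=p\gamma_k/\gamma_{k+1}$, so $q_1\cdots q_k\le p^k\gamma_0/\mu$. Hence $\sqrt{V_k}\le c\,p^kR$ with $c=(\gamma_0/\mu)^{3/2}$. Dividing $\|x_{k+1}\|\le p\|x_k\|+\sqrt{V_k}$ by $p^k$ and summing gives

$$
\|x_{k+1}\|\le p^k\big(\|x_1\|+ckR\big).\tag{13}
$$

Since the mean follows the noiseless iteration and $c\ge1$, this proves both claims about the mean.

For $0\le j\le k$, let $P_{k,j}=E_k\cdots E_{k-j+1}$, with $P_{k,0}=I$. Apply (13) from time $k-j$, where $\gamma_{k-j}\le\gamma_0$. As in (12), we obtain $\|P_{k,j}\|\le K(j+1)p^j$ with $K$ independent of $k$ and $j$. With noise,

$$
\operatorname{Cov}(y_k)=\sum_{j=0}^{k-1}P_{k,j}\,Q_{k-j}\,P_{k,j}^\top.
$$

The $j$-th term has norm at most $\alpha\sigma^2K^2(j+1)^2p^{2j}$, which is summable in $j$. As $k\to\infty$, this term tends to $E^jQ(E^j)^\top$, with $E$ and $Q$ taken at $\gamma=\mu$. Dominated convergence gives the stated limit. □

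### A.2 Optimality of the threshold

*Proof of Remark 1.* Let $Ae=\lambda e$ with $e\ne0$. By (3), the plane spanned by $(e,0)$ and $(0,e)$ is invariant under $E$, and the characteristic polynomial on this plane is

$$
(z-p)(z-q)+(1-p)(1-q)(\lambda/\mu-1)\,z.
$$

For $\lambda=\mu$, one root is $q$. By Theorem 1, $\rho(E)=q$ for $\alpha\le\alpha_c(\gamma)$, and this value strictly decreases with $\alpha$.

Suppose that $L>\mu$, and let $q_c$ be the value of $q$ at $\alpha=\alpha_c(\gamma)$. For $\lambda=L$ and $r>0$, the number $-r$ is a root exactly when

$$
g_\alpha(r):=\frac{(r+p)(r+q)}{(1-p)(1-q)\,r}=\frac L\mu-1.
$$

At $\alpha=\alpha_c(\gamma)$ we have $g_\alpha(q_c)=2d/(\alpha^2\mu)=L/\mu-1$. For larger $\alpha$, both $p$ and $q$ are smaller, so $g_\alpha(q_c)<L/\mu-1$. Since $g_\alpha(r)\to\infty$ as $r\to\infty$, there is then a root $-r$ with $r>q_c$. Thus $\rho(E)>q_c$ for every $\alpha\ne\alpha_c(\gamma)$. □
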